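# Two Derivative-Free Algorithms with Dimension-Free Linear Convergence for Symmetric Equations with a Bounded Pointwise Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence rates for nonlinear systems of symmetric equations are usually derived from global bounds on the Jacobian and on its inverse. We show that a bound on its pointwise condition number is enough. Let $n\ge3$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with a symmetric, nonsingular, possibly indefinite Jacobian whose condition number is at most $\kappa$ at every point. We develop two deterministic algorithms that use only values of $F$ and store $O(n)$ numbers. In exact arithmetic, they reduce the residual by a factor $\varepsilon$ within $O((3\kappa)^{28\kappa}\ln(2/\varepsilon))$ evaluations, plus a logarithmic term for finding the initial length scale. This bound is independent of the dimension, of the magnitude of the Jacobian, and of its modulus of continuity. The second algorithm does not need to know $\kappa$. The main tool is a distortion inequality: a $C^1$ diffeomorphism of $\mathbb R^n$, $n\ge2$, with pointwise condition number at most $\kappa$ is quasisymmetric, with constants depending on $\kappa$ alone. The dependence of the evaluation bound on $\kappa$ is not claimed to be optimal.

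**Keywords:** symmetric nonlinear equations; derivative-free method; condition number; evaluation complexity; quasiconformal mapping

**MSC:** 65H10; 90C60; 30C65

## 1. Introduction

We are concerned with the number of function evaluations needed to solve

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous symmetric Jacobian $J(x)$. Equivalently, $F=\nabla f$ for some potential $f$. Such systems arise from saddle-point problems, optimality conditions and discretized boundary value problems [1]. The Jacobian may be indefinite, so minimizing $f$ is not an option. We suppose that only values of $F$ are available.

Li and Fukushima [2] used symmetry to approximate the gradient of $\frac12\|F\|^2$ by a difference of two values of $F$. Gu et al. [3] and Zhou [4] developed further quasi-Newton methods on this basis, while Zhou and Shen [5] and Liu and Feng [6] gave matrix-free methods. Guo and Wan [7] combined this approximation with the single-parameter scaling of Lv et al. [8]. The standard hypothesis in this literature is that

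$$m\|p\|\le\|J(x)p\|\le M\|p\|,\qquad p\in\mathbb R^n, \tag{2}$$

for fixed $M\ge m>0$ and all $x$ in a convex neighborhood of a level set.

Evaluation bounds are more recent. Grapiglia and Chorobura [9] obtained them for Lipschitz continuous Jacobians, with logarithmic dependence on the accuracy in the strongly monotone case. Su, Zhang and Zhao [10] proved that $O((M/m)^2\ln(1/\varepsilon))$ evaluations reduce the residual by a factor $\varepsilon$ whenever (2) holds on all of $\mathbb R^n$. Their result allows indefinite Jacobians and is the closest to ours. For linear symmetric systems in high dimension, Dereziński, Epperly and Meyer [11] proved a lower bound of order $(M/m)\ln(1/\varepsilon)$.

The ratio $M/m$ compares the largest singular value at one point with the smallest at another. In contrast, the scaled update of [7] discards the magnitude of the Jacobian, and its authors attribute its stability to the conditioning of the resulting matrices. This suggests replacing (2) by the scale-free condition

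$$\|J(x)\|\,\|J(x)^{-1}\|\le\kappa\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

Under (3), $M/m$ may be infinite even when $\kappa=3$. We ask whether (3) alone guarantees a global linear rate that does not deteriorate with the dimension.

The answer is affirmative for $n\ge3$. Theorem 4 shows that the residual can be reduced by a factor $\varepsilon$ with at most

$$C(3\kappa)^{28\kappa}\ln\frac2\varepsilon+\left|\log_2\frac{r_{-1}}{\|x_0-x^*\|}\right| \tag{4}$$

evaluations. Here $x^*$ is the solution, $r_{-1}>0$ is an arbitrary initial trial length, and $C$ is an absolute constant. To our knowledge, no dimension-free bound was previously available for indefinite systems under (3). The constant in (4) is large, and the bound of [10] remains better when $M/m$ is moderate.

The difficulty is that (3) is infinitesimal, whereas an algorithm observes finite differences. Homeomorphisms satisfying (3) are quasiconformal, and their finite differences obey quasisymmetry inequalities in the sense of Tukia and Väisälä [12]. However, the dimension-free estimates of Anderson, Vamanamurthy and Vuorinen [13,14] are stated in terms of a volume dilatation, which under (3) can be as large as $\kappa^{n-1}$. Kovalev [15] obtained dimension-free quasisymmetry for $\delta$-monotone mappings, which covers definite Jacobians. Theorem 1 below gives an estimate in terms of $\kappa$ alone, without definiteness or symmetry. Its proof adapts the classical isoperimetric argument of Morrey [16] and Reshetnyak [17]. The dimension disappears because we compare means over balls and use only $n$th roots of spherical volumes.

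Section 2 derives the two algorithms. Section 3 proves the distortion inequality and the evaluation bounds. Section 4 examines the hypotheses on four test problems, and Section 5 lists the remaining questions.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $B(c,r)$ is an open ball, $\omega$ is the volume of the unit ball in $\mathbb R^n$, and $F_k=F(x_k)$. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only. All computations are in exact arithmetic.

## 2. Development of Algorithms

We begin with the matrix used in [7]. For vectors $s,\delta$ with $\delta^Ts>0$, the memoryless BFGS matrix with scaling parameter $\delta^Ts/\|\delta\|^2$ has the inverse

$$H=I-\frac{\delta s^T+s\delta^T}{\delta^Ts}+2\frac{\|\delta\|^2}{(\delta^Ts)^2}ss^T .$$

It depends only on the directions of $s$ and $\delta$. With $b=\|\delta\|^2\|s\|^2/(\delta^Ts)^2$, its extreme eigenvalues are $b\pm\sqrt{b^2-b}$. In [7], $\delta$ approximates $J(x)^2s$. If the approximation is exact, the Kantorovich inequality bounds the condition number of $H$ by $\kappa^2$, without reference to $m$ or $M$.

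Without a modulus of continuity for $J$, however, no prescribed difference length makes such an approximation accurate. We therefore drop the matrix. We keep the difference of [2] and the principle of using only its direction.

Fix a unit vector $u$. For $z\in\mathbb R^n$ and $r>0$, define

$$\delta(z,r)=F(z+ru)-F(z),\qquad \varphi(z,r)=\frac1r\int_0^r u^TF(z+tu)\,dt. \tag{5}$$

When $u=F(z)/\|F(z)\|$, the vector $\delta(z,r)$ is a multiple of the approximate gradient of [2]. Since $F=\nabla f$, we have $\varphi(z,r)=(f(z+ru)-f(z))/r$, and hence

$$\nabla_z\varphi(z,r)=\delta(z,r)/r. \tag{6}$$

Thus the difference is an exact gradient for every $r$. Moving the segment $[z,z+ru]$ along $-\delta(z,r)$ lowers the mean of $u^TF$ over it. A related exact-gradient structure underlies the paired Moreau merit function of [10].

The following property, a form of quasisymmetry, determines how far the segment may be moved.

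**Definition 1.** *Let $\theta\in(0,1/4]$. A nonconstant continuous map $F:\mathbb R^n\to\mathbb R^n$ is $\theta$-regular if, for all $x,y,z$,*

$$\|y-x\|\le\theta\|z-x\|\ \Longrightarrow\ \|F(y)-F(x)\|\le\tfrac14\|F(z)-F(x)\|, \tag{7}$$

$$\|y-x\|\le2\|z-x\|\ \Longrightarrow\ \|F(y)-F(x)\|\le\theta^{-1}\|F(z)-F(x)\|. \tag{8}$$

Each iteration places a short segment at $x_k$. It moves and lengthens the segment until the mean $\varphi$ has fallen sufficiently. It then moves and shortens the segment until a comparable decrease is attained at an endpoint.

---

**Algorithm 1: Moving Segment Algorithm**

**Step 0.** Choose $\theta\in(0,1/4]$, $\varepsilon\in(0,1)$, $x_0\in\mathbb R^n$ and $r_{-1}>0$. Set $k:=0$.

**Step 1.** If $\|F_k\|\le\varepsilon\|F_0\|$, stop. Otherwise, set $u:=F_k/\|F_k\|$ and $\sigma:=\theta^3\|F_k\|/200$.

**Step 2.** Starting from $r_{-1}$ if $k=0$, and from $r_{k-1}$ otherwise, halve the length while the first inequality below fails, or double it while the second fails. This gives $r_k$ with

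$$\|\delta(x_k,r_k)\|\le\theta^2\sigma/16<\|\delta(x_k,2r_k)\|. \tag{9}$$

Set $z:=x_k$, $r:=r_k$ and $S:=0$.

**Step 3.** While $S<\sigma$, compute $\delta:=\delta(z,r)$ and set, in this order,

$$S:=S+\|\delta\|,\qquad z:=z-\theta r\,\delta/\|\delta\|,\qquad r:=(1+\theta^2/12)r .$$

**Step 4.** Compute $\delta:=\delta(z,r)$ and set $z:=z-\theta r\,\delta/\|\delta\|$. If

$$u^TF(z+ru)\le\|F_k\|-\theta\sigma/8, \tag{10}$$

go to Step 5. Otherwise, set $r:=(1-\theta)r$ and repeat Step 4.

**Step 5.** Set $x_{k+1}:=z+ru$ and $k:=k+1$. Return to Step 1.

---

We call each update of $z$ a *move*. Define

$$j(\theta)=\lceil\log_4(3200\,\theta^{-5})\rceil,\qquad L(\theta)=\ln\big(2\theta^{-j(\theta)}\big)=O(\ln^2(1/\theta)).$$

For a $\theta$-regular gradient map with a zero, we shall prove that an iteration makes at most $25L(\theta)\theta^{-2}$ moves and achieves

$$\|F_{k+1}\|^2\le(1-\theta^4/1600)\|F_k\|^2. \tag{11}$$

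Both conclusions can be checked during the computation. This leads to a version that finds $\theta$ by itself.

---

**Algorithm 2: Adaptive Moving Segment Algorithm**

**Step 0.** Choose $\varepsilon$, $x_0$ and $r_{-1}$ as in Algorithm 1. Set $\theta:=1/4$ and $k:=0$.

**Step 1.** Carry out Steps 1–4 of Algorithm 1, allowing at most $25L(\theta)\theta^{-2}$ moves.

**Step 2.** If these steps finish and $x_{k+1}=z+ru$ satisfies (11), accept this point. Otherwise, set $x_{k+1}:=x_k$ and $\theta:=\theta/2$.

**Step 3.** Set $k:=k+1$ and return to Step 1.

---

**Remark 1.** *Neither algorithm evaluates $f$, $\varphi$ or $J$. Each stores a fixed number of vectors and performs $O(n)$ operations per evaluation of $F$. The iterates are unchanged when $F$ is multiplied by a positive constant.*

## 3. Convergence of Algorithms

The main result uses two assumptions.

**Assumption 1.** *The dimension satisfies $n\ge3$, the map $F$ is continuously differentiable on $\mathbb R^n$, and $J(x)$ is symmetric for every $x$.*

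**Assumption 2.** *The matrix $J(x)$ is nonsingular for every $x\in\mathbb R^n$, and (3) holds with some $\kappa\ge1$.*

We rely on two classical results.

**(Z) Zorich's theorem** [18]; see also [19]. If $n\ge3$, every locally homeomorphic quasiregular map $\mathbb R^n\to\mathbb R^n$ is a homeomorphism onto $\mathbb R^n$. In particular, this holds for a $C^1$ map with $\det J>0$ and $\|J\|^n\le K\det J$ for some constant $K$.

**(I) The spherical isoperimetric inequality** [20]. Among domains in the unit sphere $\mathbb S^n$ with $C^1$ boundary and a given volume, spherical caps have the least boundary area.

### 3.1. A Dimension-Free Distortion Inequality

In this subsection, $n\ge2$ and $F$ is any $C^1$ diffeomorphism of $\mathbb R^n$ satisfying (3). Symmetry is not needed.

Let $\pi(w)=(2w,\|w\|^2-1)/(1+\|w\|^2)$ be the inverse stereographic projection into $\mathbb S^n\subset\mathbb R^{n+1}$, and let $N=(0,1)$ be the north pole. The map $\pi$ is conformal with factor $2/(1+\|w\|^2)$, and

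$$\|\pi(w)-\pi(0)\|=\frac{2\|w\|}{\sqrt{1+\|w\|^2}},\qquad \|\pi(w)-N\|=\frac2{\sqrt{1+\|w\|^2}}. \tag{12}$$

Set $G=\pi\circ F$. Then $G$ is injective, and the ratio of the extreme singular values of $DG$ is at most $\kappa$. Denote the product of its $n$ singular values by $\mathcal J$.

The cap $\pi(B(0,q))$ has volume

$$V(q)=n\omega\int_0^q\Big(\frac2{1+t^2}\Big)^nt^{n-1}\,dt .$$

This function is strictly increasing, satisfies $V(q)\le\omega(2q)^n$, and obeys $V(q)+V(1/q)=\operatorname{vol}\mathbb S^n$. For a ball $B\subset\mathbb R^n$, define $q(B)\in(0,\infty)$ by

$$V(q(B))=\operatorname{vol}G(B)=\int_B\mathcal J .$$

Then $q$ is monotone under inclusion. Since $G$ is injective,

$$q(B)\,q(B')\le1\qquad\text{whenever }B\cap B'=\emptyset. \tag{13}$$

**Lemma 1.** *For every $c\in\mathbb R^n$ and $0<r\le R$,*

$$q(B(c,r))\le(r/R)^{1/\kappa}\,q(B(c,R)). \tag{14}$$

**Proof.** Write $q(r)=q(B(c,r))$ and $h=2q/(1+q^2)$. The function $q(r)$ is $C^1$, with

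$$V'(q)\,q'(r)=\int_{\partial B(c,r)}\mathcal J,\qquad qV'(q)=n\omega h^n .$$

Let $\nu$ be the least singular value of $DG$. Since $\mathcal J\le\kappa^{n-1}\nu^n$, the area factor of $G$ on any hypersurface is at most $\mathcal J/\nu\le(\kappa\mathcal J)^{(n-1)/n}$.

The cap of volume $V(q)$ has boundary area $n\omega h^{n-1}$. Hence (I) and Hölder's inequality give

$$n\omega h^{n-1}\le\int_{\partial B(c,r)}(\kappa\mathcal J)^{\frac{n-1}n}\le\big(\kappa V'(q)q'(r)\big)^{\frac{n-1}n}\big(n\omega r^{n-1}\big)^{\frac1n}.$$

Raising this to the power $n/(n-1)$ yields $n\omega h^n\le\kappa rV'(q)q'(r)$. Therefore $q'(r)/q(r)\ge1/(\kappa r)$, and integration proves (14). □

For a ball $B$, let $\mu(B)\in\mathbb R^{n+1}$ denote the mean of $G$ over $B$.

**Lemma 2.** *If $B_t=B(c(t),\rho(t))$ is a $C^1$ family of balls, then*

$$\Big\|\frac d{dt}\mu(B_t)\Big\|\le2\kappa\,\frac{\|c'(t)\|+|\rho'(t)|}{\rho(t)}\,q(B_t). \tag{15}$$

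*Moreover, for every ball $B(c,\rho)$,*

$$\|G(c)-\mu(B(c,\rho))\|\le2\kappa^2\,q(B(c,\rho)). \tag{16}$$

**Proof.** We have $\|DG\|^n\le\kappa^n\mathcal J$. For a ball $B$ of radius $\rho$, Hölder's inequality gives

$$\frac1{\omega\rho^n}\int_B\|DG\|\le\kappa\Big(\frac{V(q(B))}{\omega\rho^n}\Big)^{1/n}\le\frac{2\kappa\,q(B)}\rho .$$

Differentiating $\mu(B_t)=\omega^{-1}\int_{\|\xi\|<1}G(c(t)+\rho(t)\xi)\,d\xi$ now proves (15).

Apply (15) to the balls $B(c,t)$, $0<t\le\rho$. Their means tend to $G(c)$ as $t\to0$. By (14), the left side of (16) is at most

$$2\kappa\,q(B(c,\rho))\int_0^\rho(t/\rho)^{1/\kappa}\,\frac{dt}t=2\kappa^2q(B(c,\rho)).\qquad\square$$

**Theorem 1.** *Let $n\ge2$, and let $F$ be a $C^1$ diffeomorphism of $\mathbb R^n$ satisfying (3). Then, for all $x,y,z$ with $z\ne x$,*

$$\frac{\|F(y)-F(x)\|}{\|F(y)-F(x)\|+\|F(z)-F(x)\|}\le12\kappa^4\left(\frac{4\|y-x\|}{\|z-x\|}\right)^{1/\kappa}. \tag{17}$$

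*In particular, $F$ is $\theta_\kappa$-regular, where $\theta_\kappa=\frac14(60\kappa^4)^{-\kappa}$.*

**Proof.** Put $d=\|y-x\|$ and $R=\|z-x\|$. We may assume $0<d\le R/4$, since (17) is otherwise trivial. Adding a constant to $F$ and multiplying it by a positive number change neither (3) nor (17). We may therefore also assume

$$F(x)=0,\qquad\|F(y)\|\,\|F(z)\|=1. \tag{18}$$

Write $q(r)=q(B(x,r))$.

First, translate a ball of radius $d$ along the segment from $x$ to $y$. It stays inside $B(x,2d)$. Using (15) along the segment and (16) at both ends, we obtain

$$\|G(y)-G(x)\|\le(2\kappa+4\kappa^2)\,q(2d)\le6\kappa^2q(2d). \tag{19}$$

Next, consider $B_t=B(x+t(z-x),tR/2)$ for $t\ge1$. This ball is disjoint from $B(x,tR/2)$. By (13) and (14),

$$q(B_t)\le\frac1{q(tR/2)}\le\frac{t^{-1/\kappa}}{q(R/2)} .$$

For this family, the right side of (15) equals $6\kappa\,q(B_t)/t$. A homeomorphism of $\mathbb R^n$ is proper, so $\mu(B_t)\to N$ as $t\to\infty$. Integrating (15) and applying (16) to $B_1$, we find

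$$\|G(z)-N\|\le\frac1{q(R/2)}\Big(2\kappa^2+6\kappa\int_1^\infty t^{-1-1/\kappa}\,dt\Big)=\frac{8\kappa^2}{q(R/2)}. \tag{20}$$

Since $2d\le R/2$, inequalities (19), (20) and (14) give

$$\|G(y)-G(x)\|\,\|G(z)-N\|\le48\kappa^4(4d/R)^{1/\kappa}.$$

By (12) and (18), the left side equals $4\|F(y)\|/(\|F(y)\|+\|F(z)\|)$. This proves (17).

If $\|y-x\|\le\theta_\kappa\|z-x\|$, the right side of (17) is at most $1/5$, which gives (7).

The inverse map also satisfies (3), and hence (7). Suppose that the conclusion of (8) fails, so that $\|F(z)-F(x)\|<\theta_\kappa\|F(y)-F(x)\|$. Then $y\ne x$, and (7) for $F^{-1}$ gives $\|z-x\|\le\|y-x\|/4$. The hypothesis of (8) therefore fails as well. □

### 3.2. Analysis of One Iteration

In Lemmas 3–6, $F=\nabla f$ is $\theta$-regular and has a zero $x^*$. It need not be differentiable. We abbreviate $j=j(\theta)$, $L=L(\theta)$ and $\ell_k=\|x_k-x^*\|$.

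**Lemma 3.** *The map $F$ is injective, and it is $\theta'$-regular for every $\theta'\in(0,\theta]$. For all $x,y,z$ and integers $i\ge1$,*

$$\|y-x\|\le\theta^i\|z-x\|\ \Longrightarrow\ \|F(y)-F(x)\|\le4^{-i}\|F(z)-F(x)\|, \tag{21}$$

$$\|F(z)-F(x)\|<\theta\|F(x)\|\ \Longrightarrow\ \|z-x\|<\tfrac12\|x-x^*\|. \tag{22}$$

**Proof.** If $F(z)=F(x)$ with $z\ne x$, then (8) makes $F$ constant on the closed ball about $x$ of radius $2\|z-x\|$. Repeating the argument makes it constant everywhere, which is excluded. Both (7) and (8) become weaker when $\theta$ decreases.

To prove (21), apply (7) successively with the points $x+\theta^l(z-x)$, $0\le l<i$. Finally, (22) is the contrapositive of (8) with $y=x^*$. □

In particular, $\delta(z,r)\ne0$, so every move is defined.

**Lemma 4.** *Let $D=\|\delta(z,r)\|$ and $z^+=z-\theta r\,\delta(z,r)/D$. Then*

$$\|F(z^+)-F(z)\|\le\frac D4,\qquad\|\delta(z^+,r)\|\le\frac{3D}2,\qquad\varphi(z^+,r)\le\varphi(z,r)-\frac{\theta D}2. \tag{23}$$

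*Moreover, both $u^TF(z)$ and $u^TF(z+ru)$ differ from $\varphi(z,r)$ by at most $D/\theta$.*

**Proof.** Let $w\in[z,z^+]$. Applying (7) at the base points $z$ and $z+ru$ gives

$$\|F(w)-F(z)\|\le D/4,\qquad\|F(w+ru)-F(z+ru)\|\le D/4 .$$

Hence $\|\delta(w,r)-\delta(z,r)\|\le D/2$. The first two inequalities in (23) follow. By (6),

$$\nabla_z\varphi(w,r)^T(z^+-z)=-\theta\,\delta(w,r)^T\delta(z,r)/D\le-\theta D/2,$$

and integration gives the third.

By (8), every value of $F$ on $[z,z+ru]$ lies within $D/\theta$ of the value at either endpoint. Averaging proves the last assertion. □

**Lemma 5.** *Step 2 of Algorithm 1 terminates with $e^{-L}\ell_k<r_k<\ell_k$. Step 3 terminates after at most $24L\theta^{-2}+1$ moves. Its final pair $(\bar z,\bar r)$ satisfies*

$$\varphi(\bar z,\bar r)\le U:=\|F_k\|-\frac{3\theta\sigma}{16},\qquad\|\delta(\bar z,\bar r)\|\le4\sigma,\qquad\|F(\bar z)-F_k\|\le\frac{3\sigma}4. \tag{24}$$

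**Proof.** The threshold in (9) equals $\theta^5\|F_k\|/3200$. If $r\le\theta^j\ell_k$, then (21), with $z=x^*$, shows that $\|\delta(x_k,r)\|$ does not exceed it. If $r\ge\ell_k/2$, then (22) gives $\|\delta(x_k,r)\|\ge\theta\|F_k\|$, which exceeds it. The search therefore ends with $\theta^j\ell_k/2<r_k<\ell_k/2$.

Let $(z_i,\rho_i,S_i)$ be the state after $i$ moves of Step 3. Put $D_i=\|\delta(z_i,\rho_i)\|$ and $\gamma=\theta^2/12$. By Lemma 4,

$$D_i':=\|\delta(z_{i+1},\rho_i)\|\le3D_i/2 .$$

By (8), the values $u^TF(z_{i+1}+tu)$, $0\le t\le\rho_{i+1}$, all lie within $D_i'/\theta$ of $u^TF(z_{i+1})$. Lengthening the segment by the factor $1+\gamma$ thus raises its mean by at most $2\gamma D_i'/\theta\le\theta D_i/4$. Since $\gamma\le\theta$, applying (7) at $z_{i+1}+\rho_iu$ also gives $D_{i+1}\le5D_i'/4$. Together with (23), this yields

$$\varphi(z_i,\rho_i)\le\varphi(x_k,r_k)-\frac{\theta S_i}4,\qquad D_{i+1}\le2D_i,\qquad\|F(z_i)-F_k\|\le\frac{S_i}4. \tag{25}$$

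Suppose that $S_i<\sigma$, so that another move is made. Then $D_i<2\sigma$. This follows from (9) when $i=0$, and from $D_i\le2D_{i-1}\le2S_i$ otherwise.

By (25), $\|F(z_i)-F_k\|<\theta\|F_k\|$. Hence (22) gives $\|z_i-x^*\|<3\ell_k/2$. Also, $\|F(z_i)\|\ge\|F_k\|/2$, so $D_i<2\sigma<\theta\|F(z_i)\|$. A second application of (22) gives

$$(1+\gamma)^ir_k=\rho_i<\tfrac12\|z_i-x^*\|<\ell_k .$$

Thus $i<L/\ln(1+\gamma)\le24L\theta^{-2}$, which bounds the number of moves.

At termination, $\sigma\le S<3\sigma$ and $\|\delta(\bar z,\bar r)\|<4\sigma$. Finally, Lemma 4 and (9) give $\varphi(x_k,r_k)\le\|F_k\|+\theta\sigma/16$. Substitution into (25) proves (24). □

**Lemma 6.** *Step 4 of Algorithm 1 terminates after at most $L/\theta+2$ moves. The new iterate satisfies (11) and $\ell_k/2<\ell_{k+1}<3\ell_k/2$.*

**Proof.** Let $(w_i,t_i)$ be the state before move number $i\ge0$ of Step 4. Thus $w_0=\bar z$ and $t_i=(1-\theta)^i\bar r$. The point tested in (10) is $y_i=w_{i+1}+t_iu$. Put

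$$D_i=\|\delta(w_i,t_i)\|,\qquad D_i'=\|\delta(w_{i+1},t_i)\|\le3D_i/2 .$$

The total distance moved is at most $\theta\sum_it_i\le\bar r$. Hence $w_{i+1}$, $y_i$ and $w_{i+1}+\bar ru$ all lie within $2\bar r$ of $\bar z$. By (8) and (24),

$$\|F(w)-F(\bar z)\|\le4\sigma/\theta\qquad\text{whenever }\|w-\bar z\|\le2\bar r. \tag{26}$$

We claim that $\varphi(w_i,t_i)\le U$ throughout Step 4. For $i=0$, this is (24). If it holds at $i$, Lemma 4 gives

$$\varphi(w_{i+1},t_i)\le U-\theta D_i/2. \tag{27}$$

If (10) fails, then $u^TF(y_i)>U$. The piece removed from the segment lies within $\theta t_i$ of $y_i$. By (7), the mean $b$ of $u^TF$ over this piece satisfies $b\ge U-D_i'/4\ge U-3D_i/8$. Consequently,

$$(1-\theta)\big(\varphi(w_{i+1},t_{i+1})-U\big)=\big(\varphi(w_{i+1},t_i)-U\big)-\theta(b-U)\le-\frac{\theta D_i}2+\frac{3\theta D_i}8\le0 .$$

This proves the claim.

If $i\ge L/\theta$, then $t_i\le\theta^j\bar r$. By (21) and (26),

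$$D_i'\le4^{-j}\|\delta(w_{i+1},\bar r)\|\le\frac{\theta^5}{3200}\cdot\frac{8\sigma}\theta\le\frac{\theta^2\sigma}{16}.$$

Lemma 4 and (27) then give $u^TF(y_i)\le U+\theta\sigma/16$, which is (10). Thus Step 4 makes at most $L/\theta+2$ moves.

By (24) and (26), $\|F_{k+1}-F_k\|\le5\sigma/\theta$. Together with (10), this gives

$$\begin{aligned}\|F_{k+1}\|^2&=\|F_k\|^2+2\|F_k\|\,u^T(F_{k+1}-F_k)+\|F_{k+1}-F_k\|^2\\&\le\|F_k\|^2-\frac{\theta\sigma}4\|F_k\|+\frac{25\sigma^2}{\theta^2}=\Big(1-\frac{\theta^4}{1600}\Big)\|F_k\|^2 .\end{aligned}$$

Finally, $5\sigma/\theta<\theta\|F_k\|$, so (22) gives $\|x_{k+1}-x_k\|<\ell_k/2$. □

### 3.3. Global Evaluation Bounds

We assume from now on that $x_0\ne x^*$.

**Theorem 2.** *Let $F$ be a $\theta$-regular gradient map with a zero $x^*$. Then Algorithm 1, run with parameter $\theta$, satisfies (11) at every iteration. It stops after at most*

$$C\,\theta^{-6}\ln^2\frac1\theta\,\ln\frac2\varepsilon+\left|\log_2\frac{r_{-1}}{\|x_0-x^*\|}\right| \tag{28}$$

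*evaluations of $F$.*

**Proof.** By Lemma 6, there are at most $\lceil3200\,\theta^{-4}\ln(1/\varepsilon)\rceil$ iterations. By Lemmas 5 and 6, each makes at most

$$24L\theta^{-2}+L\theta^{-1}+3\le25L\theta^{-2}$$

moves. Each move needs at most three evaluations.

Step 2 needs at most $|\log_2(r_k/r_{k-1})|+2$ evaluations. For $k\ge1$, this is $O(L)$, because $e^{-L}<r_k/\ell_k<1$ and $1/2<\ell_k/\ell_{k-1}<3/2$. For $k=0$, it is at most $|\log_2(r_{-1}/\ell_0)|+O(L)$. Summation gives (28). □

**Theorem 3.** *Let $F$ be a $\theta_*$-regular gradient map with a zero $x^*$. Then Algorithm 2 stops within the bound (28) with $\theta=\theta_*$ and a larger absolute constant.*

**Proof.** By Lemmas 3, 5 and 6, no iteration with $\theta\le\theta_*$ is rejected. Therefore $\theta\ge\theta_-:=\theta_*/2$ throughout, and at most $\log_2(1/\theta_-)$ iterations are rejected. By (11), the total number $I$ of iterations is $O(\theta_-^{-4}\ln(2/\varepsilon))$. Each makes at most $25L(\theta_-)\theta_-^{-2}$ moves.

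It remains to bound the searches (9). The map $F$ is $\theta_-$-regular, and the threshold in (9) lies between $\theta_-^5\|F_k\|/3200$ and $\|F_k\|$. By (21), the first inequality in (9) holds whenever $r\le\theta_-^{j(\theta_-)}\ell_k$. By (7), it fails whenever $r\ge\ell_k/\theta_-$. Every search thus terminates, with

$$|\ln(r_k/\ell_k)|\le L(\theta_-).$$

The residuals are nonincreasing. Applying (7) and (21) at the base point $x^*$ gives, at every iteration $k\ge1$ that performs a search,

$$\Big|\ln\frac{\ell_k}{\ell_{k-1}}\Big|\le\ln\frac1{\theta_-}\Big(1+\log_4\frac{\|F_{k-1}\|}{\|F_k\|}\Big).$$

At these iterations $\|F_k\|>\varepsilon\|F_0\|$. The right sides therefore sum to at most $\ln(1/\theta_-)\,(I+\log_4(1/\varepsilon))$. Hence all searches together cost at most

$$|\log_2(r_{-1}/\ell_0)|+O\big(L(\theta_-)(I+\ln(1/\varepsilon))\big)$$

evaluations, which is within the stated bound. □

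We can now prove the main result.

**Theorem 4.** *Under Assumptions 1 and 2, Problem (1) has a unique solution $x^*$. From any $x_0\ne x^*$, both Algorithm 1 with $\theta=\theta_\kappa$ and Algorithm 2 find a point with $\|F_k\|\le\varepsilon\|F_0\|$ within the number of evaluations given in (4). Their iterates satisfy*

$$\frac{\|x_k-x^*\|}{\|x_k-x^*\|+\|x_0-x^*\|}\le12\kappa^4\left(\frac{4\|F_k\|}{\|F_0\|}\right)^{1/\kappa}. \tag{29}$$

**Proof.** The determinant of $J$ has constant sign, and $\|J\|^n\le\kappa^{n-1}|\det J|$. Apply (Z) to $F$, composed with a reflection if necessary. It follows that $F$ is a $C^1$ diffeomorphism of $\mathbb R^n$, so it has exactly one zero.

By symmetry of $J$, the map $F$ is a gradient. By Theorem 1, it is $\theta_\kappa$-regular. Theorems 2 and 3 now apply, and

$$\theta_\kappa^{-6}\ln^2(1/\theta_\kappa)\le\theta_\kappa^{-7}\le4^7(3\kappa)^{28\kappa}.$$

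This proves (4). Inequality (29) is (17) for $F^{-1}$ at the points $0$, $F_k$ and $F_0$. □

## 4. Test Problems

The following problems are examined analytically. We report no numerical experiments, since the parameters of the algorithms were chosen for the worst-case proof.

**Problem 1 (indefinite systems outside the class (2)).** Let $P$ be a symmetric orthogonal matrix with eigenvalues of both signs. For $\eta>0$ and $0<|p|\le1/16$, put

$$w=\eta^2+\|x\|^2,\qquad f(x)=\tfrac12w^p\,x^TPx,\qquad F=\nabla f .$$

Then $J=w^p(P+E)$, where

$$E=\frac{2p}w\big(Pxx^T+xx^TP\big)+\frac{p\,x^TPx}wI+\frac{2p(p-1)\,x^TPx}{w^2}xx^T .$$

Since $\|E\|\le8|p|\le1/2$, the Jacobian is indefinite and (3) holds with $\kappa=3$. No constants satisfy (2) on $\mathbb R^n$. Even on the unit ball, the best ratio $M/m$ tends to infinity as $\eta\to0$. Nevertheless, (4) is uniform in $\eta$ and in $n\ge3$.

Conditions (7) and (8) pass to pointwise limits. Theorems 2 and 3 therefore give the same bound for $\eta=0$. In that case, the Jacobian vanishes at the solution if $p>0$, and $F$ is not Lipschitz continuous there if $p<0$.

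**Problem 2 (the exponent in Theorem 1 is sharp).** The gradient map

$$F(x)=(\eta^2+\|x\|^2)^{(1/\kappa-1)/2}\,x$$

satisfies (3). As $\eta\to0$, the ratio $\|F(y)\|/\|F(z)\|$ tends to $(\|y\|/\|z\|)^{1/\kappa}$. Thus the exponent $1/\kappa$ in (17) cannot be increased, and any $\theta$ valid for the whole class is at most $4^{-\kappa}$. A bound polynomial in $\kappa$ therefore cannot be obtained from (28) by sharpening Theorem 1. This is not a lower bound for other algorithms.

**Problem 3 (the restriction $n\ge3$).** In the plane, $F=\nabla(e^{x_1}\cos x_2)$ satisfies (3) with $\kappa=1$, but it has no zero. Theorem 4 remains true for $n=2$ if $F$ is also assumed to be bijective, because the dimension was used only to apply (Z).

**Problem 4 (symmetry cannot be dropped).** Let $F(x)=Q(x-x_0)+e$, where $Q$ is orthogonal and $\|e\|=1$. Then $\kappa=1$. Against any deterministic algorithm, $Q$ can be constructed as the queries arrive so that it maps the first $n-1$ vectors $x-x_0$ into $e^\perp$. All the corresponding residuals are at least $\|F(x_0)\|$. This is the familiar stagnation of nonsymmetric Krylov methods [21]. Hence (3) without symmetry gives no dimension-free evaluation bound.

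## 5. Conclusions and Future Research

For continuously differentiable symmetric equations on $\mathbb R^n$, $n\ge3$, a nonsingular Jacobian with bounded pointwise condition number is enough for global linear convergence at a dimension-free rate. This rate is attained with values of $F$ alone, with $O(n)$ storage, and without knowledge of any problem constant. The proof has two parts. Pointwise conditioning implies quasisymmetry with dimension-free constants. A $\theta$-regular gradient equation with a solution can then be solved at a cost per digit that is polynomial in $1/\theta$.

We have not determined the optimal dependence on $\kappa$. It lies between the linear lower bound of [11] and the factor $(3\kappa)^{28\kappa}$ proved here, and the main open question is whether it is polynomial. Our hypothesis is also imposed on all of $\mathbb R^n$. The lower bound for restricted domains in [10] shows that any localization will need an additional condition. Finally, Theorem 1 uses finite-dimensional volume, so it does not settle the corresponding distortion question in infinite-dimensional spaces, the setting of Väisälä's theory [22].
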